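# A SHORT PROOF OF THE EFFICIENCY CRITERION FOR MULTILEVEL SPLITTING

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Glasserman, Heidelberger, Shahabuddin, and Zajic on the optimal amount of splitting in rare event simulation. Each threshold has a fixed finite number of entry states. The transition matrices between thresholds have no zero rows and converge to an irreducible matrix with spectral radius $0<\rho<1$. The numbers of subpaths may be random, with bounded second moments and means converging to $m$. Splitting is then asymptotically efficient if and only if $m\rho=1$. The proof rests on one scalar recursion and one application of the Cauchy–Schwarz inequality, and it needs no formula for the variance. It also gives the exact exponential rates of the effort and the variance for every $m$. An example shows that the condition $\rho<1$, left implicit in the original statement, cannot be dropped.

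## INTRODUCTION

Multilevel splitting estimates the probability $\gamma_k$ that a process crosses $k$ successive thresholds before it is stopped. A path that reaches a new threshold is replaced by several independent subpaths. With too few subpaths, almost no run reaches the last threshold. With too many, each run takes exponentially long.

Glasserman, Heidelberger, Shahabuddin, and Zajic (1999), henceforth GHSZ, found the balance point for models with finitely many entry states per threshold and convergent transition matrices. The mean number of subpaths must tend to the reciprocal of the limiting spectral radius. Their proof starts from the covariance formula for a multitype branching process. It compares long matrix products with powers of the limit, expands those powers spectrally, and passes to blocks of levels when the limit has zero entries. Two separate lower bounds on the variance are drawn from positive definiteness of the offspring covariance matrices.

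Later analyses also work through an expansion of the second moment. Dean and Dupuis (2009) decompose pairs of paths by their last common ancestor. They allow general state spaces, but they assume the large deviations limit for the probability, and they compute the rate of the second moment under a condition that keeps the effort subexponential. Blanchet, Leder, and Shi (2011) sharpen that analysis for Jackson networks. Lagnoux and Lezaud (2016) give an exact variance formula for finitely many entry states and deterministic splitting. To recover the GHSZ theorem from it, one must still estimate the probability of reaching level $k$ from level $j$ uniformly in both indices, and extend the formula to random splitting.

The proof given here needs no such expansion. It has two steps.

- Weight each path by the Perron eigenvector of the *limiting* matrix. The first two moments of the total weight satisfy scalar one-step inequalities. These control the mean number of paths and bound its second moment from above.
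- A run dies out by some fixed level with positive probability. This alone forces the variance to be at least a fixed fraction of the second moment, which supplies every lower bound needed.

Neither step distinguishes between too little, too much, and the right amount of splitting, or between deterministic and random splitting.

The ingredients are classical. Eigenvector weights define the standard martingale of a multitype branching process (Athreya and Ney 1972, Chapter V), and the ratios in (5) below are those of the Collatz–Wielandt bounds. With one type, our recursion is the usual moment calculation in a varying environment; see Kersting (2020), who credits the variance formula to Fearn. The closest precedent for the upper bound is Dolgopyat et al. (2018, §3). They obtain an estimate of the same form from a matrix covariance recursion and a Perron–Frobenius theorem for inhomogeneous products, under assumptions that exclude zero entries. Our lower bound is the inequality of the second moment method, used here to bound a variance rather than a survival probability. It also discards the cross terms of a square, as Dean and Dupuis do. The contribution is the observation that these tools, with a single fixed weight vector, prove the whole theorem.

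Section 1 specifies the model. Section 2 proves the two bounds and reads off the homogeneous case. Section 3 deduces the main theorem, and Section 4 comments on the hypotheses.

## 1. THE SETTING

Each level can be entered through one of $r<\infty$ states, called *types*. Let $\mathbf P_1,\mathbf P_2,\ldots$ be $r\times r$ substochastic matrices, and let $R_1,R_2,\ldots$ be positive integer-valued random variables, possibly constant.

A run begins with one path of type 1 at level 0. At stage $k\ge1$, each path at level $k-1$ is split into a number of subpaths distributed as $R_k$. A subpath from a path of type $i$ reaches level $k$ as type $l$ with probability $P_k(i,l)$, and fails with the remaining probability. Given the past, all these choices are made independently. The probability that an unsplit path reaches level $k$ is

$$\gamma_k=\mathbf e_1'\mathbf P_1\cdots\mathbf P_k\mathbf 1,$$

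where $\mathbf e_1$ is the first unit vector and $\mathbf 1$ is the vector of ones.

Let $Z_k$ be the number of paths that reach level $k$. With empty products equal to 1, put

$$m_k=E[R_k],\qquad N_k=m_1\cdots m_k,\qquad Y^{(k)}=Z_k/N_k .$$

Stage $k$ multiplies the row vector of expected counts by type by $m_k\mathbf P_k$. Hence

$$z_k:=E[Z_k]=N_k\gamma_k, \tag{1}$$

and $Y^{(k)}$ is an unbiased estimator of $\gamma_k$. At unit cost per subpath, the expected effort is

$$w(k)=\sum_{j=0}^{k-1}m_{j+1}z_j . \tag{2}$$

Following GHSZ, we call the estimator *asymptotically efficient* if

$$\lim_{k\to\infty}\frac{\log\big(\operatorname{Var}(Y^{(k)})\,w(k)\big)}{\log\gamma_k}=2. \tag{3}$$

The following assumptions are in force throughout.

**ASSUMPTION 1.** *$\mathbf P_k\to\mathbf P$, where $\mathbf P$ is nonzero and irreducible.*

**ASSUMPTION 2.** *No $\mathbf P_k$ has a zero row.*

**ASSUMPTION 3.** *$m_k\to m$ and $\sup_kE[R_k^2]<\infty$.*

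**ASSUMPTION 4.** *$\gamma_n<1$ for some $n$.*

All four hold in the setting of GHSZ. They require some power of $\mathbf P$ to be positive, which is stronger than irreducibility, and Assumption 2 is theirs. Their $R_k$ are either convergent constants or random variables converging in distribution on a common finite set. Assumption 4 follows from their standing condition $\gamma_k\to0$.

Write $\rho$ for the spectral radius of $\mathbf P$, and set $\mu=m\rho$.

## 2. SPLITTING AS A WEIGHTED POPULATION

We use one fact from matrix theory: *a nonzero, nonnegative, irreducible matrix has positive spectral radius, and this number is an eigenvalue with a strictly positive right eigenvector* (Horn and Johnson 1985, Theorem 8.4.4). Thus we may fix a vector $\mathbf v$ and a constant $c$ with $\mathbf P\mathbf v=\rho\mathbf v$ and $1\le v(i)\le c$ for all $i$.

Give a path of type $i$ the weight $v(i)$, and let $W_k$ be the total weight at level $k$. Then

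$$Z_k\le W_k\le cZ_k. \tag{4}$$

Define

$$a_k=m_k\min_i\frac{(\mathbf P_k\mathbf v)(i)}{v(i)},\qquad b_k=m_k\max_i\frac{(\mathbf P_k\mathbf v)(i)}{v(i)}. \tag{5}$$

These numbers are positive by Assumption 2, and both tend to $\mu>0$ by Assumptions 1 and 3. Put $A_k=a_1\cdots a_k$ and $B_k=b_1\cdots b_k$.

**LEMMA 1.** *There is a constant $C$ such that, for all $k\ge0$,*

$$\frac{A_k}{c}\le z_k\le cB_k\qquad\text{and}\qquad E[Z_k^2]\le CB_k^2\sum_{j=0}^k\frac1{B_j}.$$

**PROOF.** Given the history $\mathcal F_{k-1}$ of the first $k-1$ stages, $W_k$ is a sum of $Z_{k-1}$ independent terms, one for each path at level $k-1$. The term for a path of type $i$ has mean $m_k(\mathbf P_k\mathbf v)(i)$, which lies between $a_kv(i)$ and $b_kv(i)$. The term is at most $c$ times the number of subpaths, so its variance is at most $K=c^2\sup_jE[R_j^2]$. Summing over paths gives

$$a_kW_{k-1}\le E[W_k\mid\mathcal F_{k-1}]\le b_kW_{k-1},\qquad \operatorname{Var}(W_k\mid\mathcal F_{k-1})\le KZ_{k-1}.$$

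Since $1\le W_0\le c$, the bounds on the conditional mean give $A_k\le E[W_k]\le cB_k$. With (4), this proves the first claim.

Adding the squared conditional mean to the conditional variance and taking expectations gives

$$E[W_k^2]\le b_k^2E[W_{k-1}^2]+KcB_{k-1}.$$

Let $C=\max\{c^2,\;Kc/\inf_jb_j\}$, which is finite. Dividing by $B_k^2$, we get

$$\frac{E[W_k^2]}{B_k^2}\le\frac{E[W_{k-1}^2]}{B_{k-1}^2}+\frac{C}{B_k}.$$

Sum these inequalities, and use $W_0^2\le C$ and $Z_k\le W_k$. □

**LEMMA 2.** *With $n$ as in Assumption 4, there is a $q>0$ such that, for all $k\ge n$,*

$$\operatorname{Var}(Z_k)\ge q\max\{z_k,z_k^2\}.$$

**PROOF.** Let $q=\Pr(Z_n=0)$. Since $\gamma_n<1$, some sequence of types ending in failure by stage $n$ has positive probability for an unsplit path. Each stage has finitely many subpaths, so with positive probability all subpaths follow this sequence. Hence $q>0$.

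For $k\ge n$, the Cauchy–Schwarz inequality gives

$$z_k^2\le\Pr(Z_k>0)\,E[Z_k^2]\le(1-q)E[Z_k^2],$$

so $\operatorname{Var}(Z_k)\ge qE[Z_k^2]$. Finally, $E[Z_k^2]\ge z_k^2$, and $E[Z_k^2]\ge z_k$ because $Z_k$ is an integer. □

Together, the lemmas show that for $k\ge n$,

$$q\max\{z_k,z_k^2\}\;\le\;N_k^2\operatorname{Var}(Y^{(k)})\;\le\;CB_k^2\sum_{j=0}^k\frac1{B_j}. \tag{6}$$

This already settles the homogeneous case. The next result contains Theorems 2 and 3 of GHSZ. As usual, $f(k)=\Theta(g(k))$ means that $f(k)/g(k)$ lies between two positive constants for all large $k$.

**THEOREM 1.** *Suppose that Assumptions 1–4 hold, with $\mathbf P_k=\mathbf P$ and $m_k=m$ for all $k$. Then $\gamma_k=\Theta(\rho^k)$, and:*

*(i) if $\mu<1$, then $w(k)=\Theta(1)$ and $\operatorname{Var}(Y^{(k)})=\Theta(\rho^{2k}\mu^{-k})$;*

*(ii) if $\mu=1$, then $w(k)=\Theta(k)$ and $\operatorname{Var}(Y^{(k)})=O(k\rho^{2k})$;*

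*(iii) if $\mu>1$, then $w(k)=\Theta(\mu^k)$ and $\operatorname{Var}(Y^{(k)})=\Theta(\rho^{2k})$.*

**PROOF.** Here $A_k=B_k=\mu^k$ and $N_k=m^k$, so Lemma 1 gives $z_k=\Theta(\mu^k)$. Substitute in (1), (2), and (6), and sum the geometric series. □

## 3. THE NONHOMOGENEOUS CASE

We now prove the main theorem. Its four parts give, in order, Lemma 2, Theorem 4, Theorem 5, and the criterion of §3.4 in GHSZ, together with the randomized versions in their §3.5.

**THEOREM 2.** *Under Assumptions 1–4, as $k\to\infty$:*

*(i) $\gamma_k^{1/k}\to\rho$.*

*(ii) $w(k)^{1/k}\to\max\{1,\mu\}$, and $w(k)=\Theta(1)$ if $\mu<1$.*

*(iii) $\operatorname{Var}(Y^{(k)})^{1/k}\to\rho^2\max\{1,1/\mu\}$.*

*(iv) If $\rho<1$, then*

$$\frac{\log\big(\operatorname{Var}(Y^{(k)})\,w(k)\big)}{\log\gamma_k}\longrightarrow2-\frac{|\log(m\rho)|}{|\log\rho|},$$

*so the estimator is asymptotically efficient if and only if $m=1/\rho$.*

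Say that a sequence $x_k$ has *rate* $x$ if $x_k^{1/k}\to x$. Positive rates respect products, quotients, and maxima, and they are unchanged by positive constant factors or a shift of the index. We also need two calculus facts, proved in the appendix.

**LEMMA 3.** *Let $x_0,x_1,\ldots$ be positive, and let $0<x<\infty$.*

*(a) If $x_k\to x$, then $x_1\cdots x_k$ has rate $x$.*

*(b) If $x_k$ has rate $x$, then $\sum_{j=0}^kx_j$ has rate $\max\{1,x\}$, and the sum is bounded if $x<1$.*

### 3.1. Asymptotics for the Probability

By Lemma 3(a), $A_k$ and $B_k$ have rate $\mu$, and $N_k$ has rate $m$. By Lemma 1, $z_k$ has rate $\mu$. Hence $\gamma_k=z_k/N_k$ has rate $\rho$, which is (i).

### 3.2. Asymptotics for the Effort

The terms $m_{j+1}z_j$ in (2) are positive and have rate $\mu$. Lemma 3(b) and the bound $w(k)\ge m_1$ give (ii).

### 3.3. Asymptotics for the Variance

The left side of (6) has rate $\max\{\mu,\mu^2\}$. By Lemma 3(b), the right side has rate $\mu^2\max\{1,1/\mu\}$, which is the same number. Dividing by $N_k^2$, whose rate is $m^2$, gives (iii).

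### 3.4. Asymptotic Efficiency

By (ii) and (iii), the product $\operatorname{Var}(Y^{(k)})\,w(k)$ has rate $\rho^2\max\{\mu,1/\mu\}$. That is,

$$\frac1k\log\big(\operatorname{Var}(Y^{(k)})\,w(k)\big)\to2\log\rho+|\log\mu|. \tag{7}$$

When $\rho<1$, divide by $k^{-1}\log\gamma_k\to\log\rho<0$ to obtain (iv). This completes the proof of Theorem 2. □

## 4. CONCLUDING REMARKS

The optimal value $m=1/\rho$ can always be attained by randomizing between the two nearest integers. The criterion also does not depend on charging unit cost per subpath. If the expected cost of a subpath at stage $j$ lies between a positive constant and a polynomial in $j$, the effort changes by at most a polynomial factor, and (7) is unaffected.

GHSZ do not list $\rho<1$ among their assumptions, but their criterion needs it, even when $\gamma_k\to0$. Take $r=1$, $P_k=k/(k+1)$, and $R_k=1$, so that $m=\rho=1$. Then

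$$\gamma_k=\frac1{k+1},\qquad\operatorname{Var}(Y^{(k)})=\frac{k}{(k+1)^2},\qquad w(k)=\sum_{j=1}^k\frac1j,$$

and the limit in (3) is 1. Only the sufficiency of $m=1/\rho$ is lost at $\rho=1$. Parts (i)–(iii) still apply, and if $m>1$, then (i) and (7) show that the ratio in (3) tends to $-\infty$.

Finally, avoiding covariance matrices closes a small gap in the original argument, since their positive definiteness does not follow from the assumptions. For example, let

$$\mathbf P_k=\mathbf P=\begin{pmatrix}0&1\\ 1/4&1/4\end{pmatrix}.$$

Here $\mathbf P^2>0$ and $\rho<1$. Yet under deterministic splitting, a path of type 1 has nonrandom offspring, so its covariance matrix is zero. Lemma 2 covers such cases because it asks only that a run can die out.

## APPENDIX: PROOFS

**PROOF OF LEMMA 3.** For (a), the averages $k^{-1}\sum_{j=1}^k\log x_j$ have the same limit as $\log x_k$.

For (b), the sum is at least $\max\{x_0,x_k\}$, which has rate $\max\{1,x\}$. For every $t>x$ we have $x_j=O(t^j)$. Hence the sum is $O(t^k)$ for every $t>\max\{1,x\}$, which gives the matching upper bound. If $x<1$, choosing $t\in(x,1)$ shows that the sum is bounded. □
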